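# Sharp Thresholds for Order-Preserving Maximization of Modular plus Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing $F(\mathbf x)+L(\mathbf x)$ over a solvable down-closed polytope. Here $F$ is the multilinear extension of a normalized non-negative submodular function $f$ given by a value oracle, and $L$ extends a modular function $\ell$ of arbitrary sign. The optimum cannot fall when $\ell$ rises. We determine how much of this property an efficient approximation algorithm can keep.

Call an algorithm *$(\rho,\sigma)$-order-preserving* if its expected value falls by at most a factor $\rho$ whenever no positive weight decreases and every cost is divided by at least $\sigma$. All guarantees allow an inverse-polynomial additive error. Let
$$R(\sigma)=\sup_{0<\theta<1}\Big(\frac{2-\theta}{\sigma}\Big)^{\theta/(1-\theta)},\qquad \rho_0=\max_{0\le\theta\le1}(2-\theta)^\theta\approx1.227 .$$
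If $\rho>\max\{R(\sigma),\rho_0\}$, such an algorithm can attain constant coefficients on both $f(OPT)$ and $\ell(OPT)$ in polynomial time. Below this threshold it loses a polynomial factor, even with $2^{n^{0.99}}$ queries. For $\sigma=1$ the threshold is $e$.

For monotone $f$ without a constraint, the threshold is $R(\sigma)$. In that setting a cut of all costs by any fixed factor above $2$ can be made harmless, while doing so for a factor below $2$ forces a polynomial loss. Finally, for monotone $f$ and non-negative $\ell$, the best constrained guarantee of an efficient $(1,1)$-order-preserving algorithm is $(1-e^{\beta-1})f(OPT)+\beta\ell(OPT)$, for each $\beta\in[0,1]$.

**Keywords:** Submodular maximization · Modular function · Order preservation · Non-oblivious local search · Query complexity

## 1 Introduction

Many selection problems combine a benefit with diminishing returns and a separate reward or cost for each element. Their objective is $f+\ell$, with $f$ submodular and $\ell$ modular. Since the sum can be negative, one usually asks for an *$(\alpha,\beta)$-approximation*, meaning a solution of value at least $\alpha f(OPT)+\beta\ell(OPT)$.

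For monotone $f$ and a matroid constraint, Sviridenko et al. [18] obtained $(1-1/e,1)$ up to a small error. Feldman [8] handled solvable polytopes by giving $f$ a time-dependent weight in the continuous greedy method [2]. For non-monotone $f$ and non-positive $\ell$, Lu et al. [14] obtained $(1/e,1)$. Sun et al. [17], whose formulation is our starting point, allowed both signs of $\ell$ over a down-closed polytope. Their coefficient of $\ell(OPT)$ depends on the ratio of its positive and negative parts. Constant coefficients for both signs were given by Bodek and Feldman [1] without a constraint, and by Qi [16] for matroids.

These results treat one modular function at a time. However, $\ell$ is often the part of the input that changes, as when prices move or a regularizer is tuned. The true optimum responds correctly to such changes, because it never decreases when elements become cheaper. Can an efficient approximation algorithm behave in the same way?

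Horel et al. [13], building on Chen et al. [4], explain the need for cost-monotone estimates of the optimum in budget-feasible mechanisms. Such estimates have been obtained for special objectives, including coverage and log-determinant functions, by solving convex relaxations. For a general monotone $f$ one can optimize an explicit sketch [11], at a loss of about $\sqrt n$. A different property, that a selected element stays selected when its own cost falls, is compatible with the optimal guarantee for unconstrained monotone $f$ [5]. It says nothing about the value of the solution.

We show that the answer is negative, and we locate the thresholds at which approximate forms of the property become attainable.

### 1.1 Our Contribution

The function $R$ is non-increasing, $R(1)=e$, and $R(\sigma)=1$ exactly when $\sigma\ge2$. Below, $\rho,\sigma\ge1$ are constants, and all guarantees allow the additive error specified in Section 2. The lower bounds count value queries and use no complexity assumption.

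**Theorem 1.1 (Informal).** *Let $f$ be non-negative submodular with $f(\emptyset)=0$, let $\ell$ have arbitrary sign, and let the polytope be solvable and down-closed. If $\rho>\max\{R(\sigma),\rho_0\}$, there is a polynomial-time $(\rho,\sigma)$-order-preserving $(\alpha,\beta)$-approximation with constants $\alpha,\beta>0$. If $\rho<\max\{R(\sigma),\rho_0\}$, every $(\rho,\sigma)$-order-preserving algorithm making $2^{n^{0.99}}$ queries loses a factor $n^{\Omega(1)}$.*

Thus, for every efficient algorithm with constant coefficients, there are instances on which lowering some costs divides its value by almost $e$ or more. No larger drop is forced.

**Theorem 1.2 (Informal).** *For monotone $f$ without a constraint, the same dichotomy holds with threshold $R(\sigma)$, and the algorithm has $\beta=1$. With constant coefficients, $\rho=1$ is attainable for every $\sigma>2$ and for no $\sigma<2$.*

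When $\ell\ge0$, there is an obvious way to preserve order. One spends part of the budget on $f$ while ignoring $\ell$, and the rest on $\ell$ while ignoring $f$. This turns out to be optimal.

**Theorem 1.3 (Informal).** *For monotone $f$, non-negative $\ell$, solvable down-closed polytopes and $\beta\in[0,1]$, the best $\alpha$ attained by a polynomial-time $(1,1)$-order-preserving algorithm is $1-e^{\beta-1}$.*

Our main algorithms apply fractional local search [3] to an average of rescaled copies of the objective. Potentials of this kind go back to Filmus and Ward [10] and to Zhang et al. [21], and increasing weights on $F$ appear in [8,17]. The new ingredients are a two-variable inequality (Lemma 3.3) and an averaging kernel for which it reaches the curve $R$.

The lower bounds iterate a symmetry-gap construction [20] along nested random sets, an idea that Dughmi and Vondrák [7] used for truthful mechanisms. They hide sets by truncation, as in [11,19]. The additional difficulty here is that order preservation only compares runs on the same $f$. Each of our functions must therefore imitate two different simpler functions, depending on which modular function the algorithm receives.

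### 1.2 Organization

Section 2 gives the definitions and basic lemmata. Section 3 presents and analyzes the main algorithm. Section 4 gives two further algorithms for monotone $f$. Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal S$ be a ground set of $n$ elements. Throughout, $f:2^{\mathcal S}\to\mathbb R_{\ge0}$ is submodular with $f(\emptyset)=0$ and is accessed by a value oracle. Its multilinear extension $F(\mathbf x)$ is the expected value of a set containing each $s$ independently with probability $\mathbf x(s)$.

The modular function $\ell$ is given explicitly, and $L(\mathbf x)=\langle\ell,\mathbf x\rangle$. We write $a^+=\max\{a,0\}$ and $\ell=\ell^+-\ell^-$. The polytope $\mathcal P\subseteq[0,1]^n$ is down-closed and solvable, so linear functions can be maximized over it in polynomial time. Put
$$\tau=\tau(f,\ell)=\max_{s\in\mathcal S}\max\{f(\{s\}),\ell(s)\}.$$
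If $\tau=0$, then $\mathbf 0$ is optimal and our algorithms return it.

Write $\ell\preceq_\sigma\ell'$ if $\ell'(s)\ge\max\{\ell(s),\ell(s)/\sigma\}$ for all $s$. For $\sigma=1$ this just says $\ell\le\ell'$.

**Definition 2.1.** Let an algorithm return a random $\mathbf x\in\mathcal P$, and let $V(f,\ell)=\mathbb E[F(\mathbf x)+L(\mathbf x)]$. With *error* $\delta\in(0,1]$, the algorithm is

- an *$(\alpha,\beta)$-approximation* if $V(f,\ell)\ge\alpha f(S)+\beta\ell(S)-\delta\tau(f,\ell)$ whenever $\mathbf 1_S\in\mathcal P$;
- *$(\rho,\sigma)$-order-preserving* if $V(f,\ell)\le\rho V(f,\ell')+\delta\tau(f,\ell')$ whenever $\ell\preceq_\sigma\ell'$.

Our algorithms run in time polynomial in $n$ and $1/\delta$, with degree depending on $\rho$ and $\sigma$. Our lower bounds hold even for $\delta=1$.

Substituting $k=\theta/(1-\theta)$ gives $R(\sigma)=\sup_{k>0}\big(\frac{k+2}{(k+1)\sigma}\big)^k$, which yields the properties of $R$ listed above. Also, $\rho\ge R(\sigma)$ holds if and only if $\rho^{1-\theta}\sigma^\theta\ge(2-\theta)^\theta$ for all $\theta\in(0,1)$. Hence $R(\rho_0)=\rho_0$.

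**Lemma 2.1.** *The gradient of $F$ is non-increasing, and $F$ is concave along non-negative directions. Whenever the arguments lie in $[0,1]^n$:*

1. *$F(\mathbf x+\mathbf y)\le F(\mathbf x)+F(\mathbf y)$ and $F(\mathbf x)\le\tau\|\mathbf x\|_1$;*
2. *$F(t\mathbf x)\ge tF(\mathbf x)$ for $t\le1$, and $F(t\mathbf x)\le tF(\mathbf x)$ for $t\ge1$;*
3. *$F(t\mathbf x)\le2F(\mathbf x)$ for $t\le1$, provided $2\mathbf x\in[0,1]^n$.*

*Proof.* All second partial derivatives of $F$ are non-positive [2]. Together with $F(\mathbf 0)=0$, this gives everything except item 3. For that item, $\mathbf x$ is a convex combination of $t\mathbf x$ and $2\mathbf x$ with weight at least $1/2$ on $t\mathbf x$, and $F\ge0$. ∎

**Lemma 2.2.** *Let $r$ be monotone submodular on the subsets of $A\subseteq\mathcal S$. Then $S\mapsto\min_{T\subseteq S\cap A}\{r(T)+|S\setminus T|\}$ is monotone submodular.*

*Proof.* If $T_1,T_2$ are minimizers for $S_1,S_2$, use $T_1\cup T_2$ and $T_1\cap T_2$ for their union and intersection. If $S_1\subseteq S_2$, use $T_2\cap S_1$ for $S_1$. ∎

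We also use the standard fact that a non-decreasing concave function of a monotone submodular function is monotone submodular.

**Lemma 2.3 ([12]).** *Let $X$ be the size of the intersection of a fixed set with a uniformly random set of prescribed size. If $\mathbb E X\le z/2$, then $\Pr[X>z]\le e^{-z/6}$.*

## 3 Analysis

For $0<\epsilon<1/2$ define
$$\vartheta(u)=\min\{1+\epsilon,\max\{-\epsilon,\epsilon^2u\}\},\qquad W(u)=c\exp\Big(-\int_0^u\vartheta\Big),\qquad w(t)=\frac{W(\ln t)}t .$$
Thus $W$ is a wide Gaussian with exponential tails. For a constant $C$ depending on $\epsilon$,
$$w(t)\le C\min\{t^{\epsilon-1},t^{-2-\epsilon}\}.\tag{1}$$
We choose $c$ so that $\int_0^\infty(1+t)w(t)\,dt=1$.

Let $\Phi(\mathbf x)=F(\mathbf 1-e^{-\mathbf x})$ be the Poisson extension [6], where the exponential is taken coordinate-wise. Our auxiliary functions are
$$\Psi_T(\mathbf x)=\int_0^Tw(t)F(t\mathbf x)\,dt,\qquad \Psi(\mathbf x)=\int_0^\infty w(t)\Phi(t\mathbf x)\,dt .$$
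We use $\Psi_T$ on $[0,T^{-3}]^n$ for general $f$. We use $\Psi$ on $\mathbb R^n_{\ge0}$ for monotone $f$, in Section 4. A point $\mathbf x\in\mathcal Q$ is *$\Delta$-stationary* for $\Gamma$ over $\mathcal Q$ if $\langle\nabla\Gamma(\mathbf x),\mathbf y-\mathbf x\rangle\le\Delta$ for all $\mathbf y\in\mathcal Q$.

Suppose $\rho>\max\{R(\sigma),\rho_0\}$. Put $\sigma_1=\min\{\sigma,\rho_0\}$, so that $R(\sigma_1)=\max\{R(\sigma),\rho_0\}$. Fix $\rho_1\in(R(\sigma_1),\rho)$, and note that $\rho_1>\sigma_1$. Take $\epsilon$ and $C_1$ from Lemmata 3.2 and 3.4 for the pair $(\rho_1,\sigma_1)$, and set
$$\omega=(\rho/\rho_1)^{1/3},\qquad T_k=T_0\omega^k,\qquad \xi_k=C_1T_k^{-\epsilon},$$
$$\lambda_0=\tfrac14,\qquad\lambda_k'=(1+\xi_k)\lambda_k,\qquad\lambda_{k+1}=\lambda'_k/(1-\xi_{k+1}).$$
The $\xi_k$ decrease geometrically. We can therefore fix a constant $T_0\ge2$ such that $\xi_0\le1/2$ and $\lambda_k'\le1/2$ for all $k$. Finally, let $\Delta=\delta\tau/C_0$ for a sufficiently large constant $C_0$.

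> **Algorithm 1: Scale-Averaged Local Search**
>
> **Input:** $f$, $\ell$, $\mathcal P$, $\delta$.
>
> 1. Let $\bar k$ be the least $k\ge0$ with $2nT_k^{-3}\le\delta/C_0$.
> 2. For $k=0,\dots,\bar k$, find a $\Delta$-stationary point $\mathbf x_k$ of $\lambda_k\Psi_{T_k}+L$ over $\mathcal P_k=T_k^{-3}\mathcal P$.
> 3. Estimate each $U_k=\lambda'_k\Psi_{T_k}(\mathbf x_k)+L(\mathbf x_k)$ within $\Delta$.
> 4. For the $k$ with the largest estimate, return $\mathrm{Release}(\mathbf x_k,U_k^+)$.

The procedure $\mathrm{Release}(\mathbf z,U)$ lowers the expected value of $\mathbf z$ to $U$, since any excess over $U$ need not respect the order. It takes estimates $\hat U\ge0$ of $U$ and $\hat E$ of $F(\mathbf z)+L(\mathbf z)$, each within $\Delta$. If $\hat E>0$, it returns $\mathbf z$ with probability $\min\{1,\hat U/\hat E\}$. In all other cases it returns $\mathbf 0$.

### 3.1 Function Estimation

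**Lemma 3.1.** *Let $\Gamma$ be $\lambda\Psi_T$ or $\lambda\Psi$, with $0<\lambda\le1$, plus a linear function. Let $\mathcal Q\subseteq[0,B]^n$, $B\ge1$, be a solvable polytope in its domain that contains $\mathbf 0$ and on which $\Gamma\le2n\tau$. A $\Delta$-stationary point can be found with probability $1-\zeta$ in time polynomial in $n$, $B$, $\tau/\Delta$ and $\log(1/\zeta)$. The values of $F$, $\Psi_T$ and $\Psi$ can be estimated within $\Delta$ in such time as well.*

*Proof.* Each of these values, and each partial derivative, is the mean of a random variable bounded by $n\tau$. To sample it, draw $t$ with density proportional to $w(t)$ or $tw(t)$ where needed, draw a random set, and make at most two queries. Hoeffding's inequality gives the estimates.

The second partial derivatives of $F$ and $\Phi$ are at most $2n\tau$ in absolute value. By (1),
$$|\partial_s\Gamma(\mathbf x)-\partial_s\Gamma(\mathbf x')|\le2n\tau\int_0^\infty tw(t)\min\{1,t\|\mathbf x-\mathbf x'\|_1\}\,dt=O(n\tau\|\mathbf x-\mathbf x'\|_1^\epsilon).$$

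Start at $\mathbf 0$. Estimate the gradient within $\Delta/(4nB)$ per coordinate, and let $\mathbf z$ maximize the estimated linear function over $\mathcal Q$. If the estimated derivative along $\mathbf z-\mathbf x$ is at most $3\Delta/4$, then $\mathbf x$ is $\Delta$-stationary.

Otherwise the true derivative is at least $\Delta/2$. By the displayed bound, it stays above $\Delta/4$ on an inverse-polynomial fraction $\eta$ of the segment. Moving that far gains at least $\eta\Delta/4$, which can happen at most $8n\tau/(\eta\Delta)$ times. ∎

Call a run *successful* if all its estimates are accurate. We make the failure probability at most $\delta/(C_0n)$.

Suppose $0\le U\le(F(\mathbf z)+L(\mathbf z))^+$. On a successful run, the expected value of Release over its final coin is within $\Delta$ of $\min\{\hat U,\hat E^+\}$, and hence within $2\Delta$ of $U$. On every run its value lies in $[-n\tau,2n\tau]$, because $\hat E>0$ forces $L(\mathbf z)\ge-n\tau$. Failed runs therefore change expectations by only $O(\Delta)$.

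### 3.2 Auxiliary Function

In this subsection $(\rho,\sigma)$ is any *admissible* pair, meaning that $\rho,\sigma\ge1$ and either $\rho>R(\sigma)$ or $\sigma>2$. Define
$$I(b)=\int_0^btw(t)\,dt,\qquad\bar I(b)=\frac1b\int_0^bI(t)\,dt,\qquad J(b)=\int_b^\infty w(t)\,dt .$$

**Lemma 3.2.** *If $\epsilon$ is sufficiently small in terms of $(\rho,\sigma)$, then for every $b>0$ there is $b^\circ>0$ with $I(b^\circ)\le\sigma\bar I(b)$ and $J(b^\circ)\le\rho J(b)$.*

*Proof.* The following three cases cover all admissible pairs.

*Case $\sigma>2$.* Since $\vartheta\ge-\epsilon$, we have $I(\lambda b)\ge\lambda^{1+\epsilon}I(b)$ for $\lambda\le1$. Hence $\bar I(b)\ge I(b)/(2+\epsilon)$, and $b^\circ=b$ works.

*Case $\rho>e$.* Since $\vartheta\le1+\epsilon$, the function $t^{2+\epsilon}w(t)$ is non-decreasing. Hence $I(t)$ is a convex function of $t^{-\epsilon}$. The mean of $t^{-\epsilon}$ on $(0,b)$ is $b^{-\epsilon}/(1-\epsilon)$, so Jensen's inequality gives $\bar I(b)\ge I(b^\circ)$ for $b^\circ=(1-\epsilon)^{1/\epsilon}b$. The same monotonicity gives $J(b^\circ)\le(1-\epsilon)^{-(1+\epsilon)/\epsilon}J(b)$, and this factor tends to $e$.

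*Case $\rho>R(\sigma)$ and $\sigma>1$.* Here $\rho>1$ too. Suppose the claim fails along a sequence $\epsilon\to0$, at points $b=e^u$. Pass to a subsequence on which $\vartheta(u)\to\theta\in[0,1]$. As $\vartheta$ is non-decreasing and $\epsilon^2$-Lipschitz, the ratio $\tilde W(s)=W(u+s)/W(u)$ satisfies
$$e^{-\vartheta(u)s-\epsilon^2s^2/2}\le\tilde W(s)\le e^{-\vartheta(u)s}.$$
For every fixed $\lambda>0$ it follows that
$$\frac{J(\lambda b)}{J(b)}=\frac{\int_{\ln\lambda}^\infty\tilde W}{\int_0^\infty\tilde W}\to\lambda^{-\theta},\qquad\frac{I(\lambda b)}{I(b)}=\frac{\int_{-\infty}^{\ln\lambda}e^s\tilde W(s)\,ds}{\int_{-\infty}^0e^s\tilde W(s)\,ds}\to\lambda^{1-\theta}.$$
This is dominated convergence, except for the first limit at $\theta=0$ and the second at $\theta=1$. In those two cases the denominator diverges and differs from the numerator by a bounded amount. Bounded convergence then gives $\bar I(b)/I(b)\to1/(2-\theta)$.

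We reach a contradiction with $b^\circ=\lambda b$ if $\lambda^{-\theta}<\rho$ and $\lambda^{1-\theta}<\sigma/(2-\theta)$. For $0<\theta<1$, such a $\lambda$ exists because $\rho>((2-\theta)/\sigma)^{\theta/(1-\theta)}$. For $\theta=0$ take $\lambda=1/4$, and for $\theta=1$ take $\lambda=1$. ∎

Fix such an $\epsilon$. The next lemma is the central step of the analysis.

**Lemma 3.3.** *Let $h:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ be bounded, Lipschitz, non-decreasing and concave in each variable separately, with $h(0,0)=0$. Assume that $h$ is smooth, or has the form $\hat h(\min\{a,T\},\min\{b,T\})$ with $\hat h$ smooth. Put*
$$r(a)=h(a,0),\qquad\pi(b)=h(0,b)-b\,\partial_bh(0,b),\qquad g(b)=\partial_ah(0,b).$$
*Then*
$$\int_0^\infty w(t)r(t)\,dt\le\rho\int_0^\infty w(t)\pi(t)\,dt+\sigma\int_0^\infty tw(t)g(t)\,dt .$$

*Proof.* The functions $r,\pi,g$ are non-negative. Let
$$\mu(b)=\int_0^bt^2w(t)\,dt,\qquad a(b)=\frac{\sigma\mu(b)}{\rho b^2w(b)} .$$
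With $u=\ln b$, we have
$$\frac{a(b)}b=\frac\sigma\rho\int_{-\infty}^0\exp\Big(2s+\int_{u+s}^u\vartheta\Big)\,ds,$$
which is positive and non-decreasing in $b$. So $a(b)$ increases strictly from $0$ to $\infty$.

Consider $Z(a,b)=(h(a,b)-h(0,b))/(ab)$. Monotonicity and concavity in $a$ give $0\le Z\le g(b)/b$ and $\partial_aZ\le0$. Concavity in $b$ gives $r(a)\le h-b\,\partial_bh$, and so
$$\partial_bZ=\frac{\pi(b)-(h-b\,\partial_bh)}{ab^2}\le\frac{\pi(b)-r(a)}{ab^2}.$$
The function $b\mapsto Z(a(b),b)$ is continuous and piecewise continuously differentiable. Its derivative obeys the same upper bound, since $a'(b)\ge0$. Integrating from $t$ to infinity gives
$$\int_t^\infty\frac{r(a(b))}{a(b)b^2}\,db\le\frac{g(t)}t+\int_t^\infty\frac{\pi(b)}{a(b)b^2}\,db .$$
Multiply by $\sigma t^2w(t)$, integrate over $t$, and exchange the order of integration. Since $\sigma\mu(b)/(a(b)b^2)=\rho w(b)$, we obtain
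$$\rho\int_0^\infty w(t)r(a(t))\,dt\le\sigma\int_0^\infty tw(t)g(t)\,dt+\rho\int_0^\infty w(t)\pi(t)\,dt .$$

It remains to show that the left side is at least $\int wr$. The function $r$ is a non-negative mixture of the functions $\min\{\cdot,X\}$ with $X>0$, so it suffices to treat one of these. Choose $b$ with $a(b)=X$, and note that
$$\int_0^b\frac{\mu(t)}{t^2}\,dt=\int_0^bsw(s)\Big(1-\frac sb\Big)\,ds=\bar I(b).$$
By Lemma 3.2,
$$\rho\int_0^\infty w(t)\min\{a(t),X\}\,dt=\sigma\bar I(b)+\rho XJ(b)\ge I(b^\circ)+XJ(b^\circ)\ge\int_0^\infty w(t)\min\{t,X\}\,dt .\qquad∎$$

Near the origin a non-monotone $F$ is almost non-decreasing. We can therefore apply the lemma after a small correction.

**Lemma 3.4.** *There is $C_1=C_1(\rho,\sigma)$ with the following property. For $T\ge2$, $\mathbf x,\mathbf y\in[0,T^{-3}]^n$ and $\xi=C_1T^{-\epsilon}$,*
$$I(1)F(\mathbf x)\le\Psi_T(\mathbf x)\le2F(\mathbf x),\tag{2}$$
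$$(1-\xi)\Psi_T(\mathbf y)\le\rho\big(\Psi_T(\mathbf x)-\langle\nabla\Psi_T(\mathbf x),\mathbf x\rangle\big)+\sigma\langle\nabla\Psi_T(\mathbf x),\mathbf y\rangle+\xi\Psi_T(\mathbf x).\tag{3}$$

*Proof.* Lemma 2.1 and the normalization of $w$ give (2).

Let $Q=F(\mathbf x)+F(\mathbf y)$. By Lemma 2.1, $F(a\mathbf y+b\mathbf x)\le TQ$ for $a,b\in[0,T]$. Either coefficient can be raised by $T^3-2T$ without leaving the cube. Concavity and non-negativity therefore bound both partial derivatives in $(a,b)$ from below by $-TQ/(T^3-2T)\ge-\kappa$, where $\kappa=2Q/T^2$.

Apply Lemma 3.3 with $\hat h(a,b)=F(a\mathbf y+b\mathbf x)+\kappa(a+b)$. Its left side is at least $\Psi_T(\mathbf y)$. Moreover,
$$\Pi:=\int_0^Tw\pi=\Psi_T(\mathbf x)-\langle\nabla\Psi_T(\mathbf x),\mathbf x\rangle\ge0,$$
and $\pi(b)=h(0,T)\le2TQ$ for $b>T$. The function $g(b)=\langle\nabla F(\min\{b,T\}\mathbf x),\mathbf y\rangle+\kappa$ is non-increasing, so $\int_0^\infty twg\le\frac{I(\infty)}{I(T)}\int_0^Ttwg$. Using $I(T)\le1$, we get
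$$\Psi_T(\mathbf y)\le\rho\big(\Pi+2TJ(T)Q\big)+\sigma\frac{I(\infty)}{I(T)}\big(\langle\nabla\Psi_T(\mathbf x),\mathbf y\rangle+\kappa\big).$$
Multiply by $I(T)/I(\infty)\le1$. By (1), both $1-I(T)/I(\infty)$ and $TJ(T)$ are $O(T^{-\epsilon})$. By (2), $Q=O(\Psi_T(\mathbf x)+\Psi_T(\mathbf y))$. This proves (3). ∎

### 3.3 Approximation Guarantee

**Theorem 3.1.** *If $\rho>\max\{R(\sigma),\rho_0\}$, then Algorithm 1 runs in time polynomial in $n$ and $1/\delta$. With error $\delta$, it is a $(\rho,\sigma)$-order-preserving $(\alpha,\beta)$-approximation, where $\alpha,\beta>0$ depend only on $\rho$ and $\sigma$.*

*Proof.* Lemma 3.1 gives the running time, and $\mathcal P_k\subseteq\mathcal P$ gives feasibility. By (2) and $\lambda_k'\le1/2$, we have $U_k\le F(\mathbf x_k)+L(\mathbf x_k)$. So a successful run has expected value within $4\Delta$ of $U=\max_kU_k^+$.

Consider a successful run on $\ell'$, with $\Delta$ computed from $\tau(f,\ell')$. Fix $k$ and write
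$$\mathbf x=\mathbf x_k,\qquad\mathbf d=\lambda_k\nabla\Psi_{T_k}(\mathbf x)+\ell'.$$
Stationarity gives $\langle\mathbf d,\mathbf y\rangle\le\langle\mathbf d,\mathbf x\rangle+\Delta$ for all $\mathbf y\in\mathcal P_k$. The right side is non-negative, as the choice $\mathbf y=\mathbf 0$ shows. Since $\sigma_1\le\rho_1$,
$$\sigma_1\langle\mathbf d,\mathbf y\rangle\le\rho_1\big(\langle\mathbf d,\mathbf x\rangle+\Delta\big).$$
Multiply (3), for the pair $(\rho_1,\sigma_1)$, by $\lambda_k$ and add $\sigma_1\langle\ell',\mathbf y\rangle$ to both sides. After we insert the last bound, the gradient terms cancel and leave
$$(1-\xi_k)\lambda_k\Psi_{T_k}(\mathbf y)+\sigma_1\langle\ell',\mathbf y\rangle\le\rho_1\big(U_k(\ell')+\Delta\big)\qquad\text{for all }\mathbf y\in\mathcal P_k.\tag{4}$$

*Approximation.* Take $k=0$ and $\mathbf y=T_0^{-3}\mathbf 1_S$ in (4). By (2) and Lemma 2.1,
$$U(\ell')\ge\frac{I(1)}{8\rho_1T_0^3}f(S)+\frac{\sigma_1}{\rho_1T_0^3}\ell'(S)-\Delta .$$

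*Order preservation.* Let $\ell\preceq_\sigma\ell'$, which implies $\ell\le\sigma_1\ell'$. Let $\mathbf y_k$ be the points of a successful run on $\ell$. For $k<\bar k$, the point $\mathbf y=\omega^{-3}\mathbf y_k$ lies in $\mathcal P_{k+1}$, and
$$\Psi_{T_{k+1}}(\mathbf y)\ge\Psi_{T_k}(\mathbf y)\ge\omega^{-3}\Psi_{T_k}(\mathbf y_k).$$
Apply (4) at level $k+1$, where $(1-\xi_{k+1})\lambda_{k+1}=\lambda'_k$. This yields
$$U_k(\ell)\le\omega^3\rho_1\big(U_{k+1}(\ell')+\Delta\big)=\rho\big(U_{k+1}(\ell')+\Delta\big).$$
At the last level, $U_{\bar k}(\ell)\le2n\tau(f,\ell)T_{\bar k}^{-3}\le\Delta$. Hence $U(\ell)\le\rho U(\ell')+\rho\Delta$.

Taking expectations adds only $O(\Delta)$, by Section 3.1. The total error is at most $\delta\tau(f,\ell')$ when $C_0$ is large. ∎

## 4 Additional Results

In this section $f$ is monotone.

### 4.1 Unconstrained Case

For $\mathbf x,\mathbf y\ge\mathbf 0$, the function $h(a,b)=\Phi(a\mathbf y+b\mathbf x)$ satisfies the hypotheses of Lemma 3.3. Indeed, $\Phi$ is bounded and has bounded non-negative first derivatives and non-positive second derivatives. We obtain an inequality with no error term:
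$$\Psi(\mathbf y)\le\rho\big(\Psi(\mathbf x)-\langle\nabla\Psi(\mathbf x),\mathbf x\rangle\big)+\sigma\langle\nabla\Psi(\mathbf x),\mathbf y\rangle.\tag{5}$$
Monotonicity and concavity along rays also give $I(1)\Phi\le\Psi\le\Phi$.

**Theorem 4.1.** *Let $f$ be monotone and $\mathcal P=[0,1]^n$. If $\rho>R(\sigma)$ or $\sigma>2$, there is a $(\rho,\sigma)$-order-preserving $(\alpha,1)$-approximation with error $\delta$ and constant $\alpha>0$. It runs in time polynomial in $n$ and $1/\delta$.*

*Proof.* If $\mathbf x(s)>B/2$, then (1) gives
$$B\,\partial_s\Psi(\mathbf x)\le\tau\int_0^\infty Btw(t)e^{-tB/2}\,dt=O(\tau B^{-\epsilon}).$$
Choose $B\ge\rho$, polynomial in $n/\delta$ and independent of $\ell$, so that this is at most $\Delta/n$.

The algorithm finds a $\Delta$-stationary point $\mathbf x$ of $\Psi-\langle\ell^-,\cdot\rangle$ over $[0,B]^n$ and sets
$$U(\ell)=\Psi(\mathbf x)-\langle\ell^-,\mathbf x\rangle+\ell^+(\mathcal S).$$
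Let $\mathbf z(s)=1$ if $\ell(s)>0$, and $\mathbf z(s)=1-e^{-\mathbf x(s)}$ otherwise. Then $F(\mathbf z)+L(\mathbf z)\ge U(\ell)$. The algorithm returns $\mathrm{Release}(\mathbf z,U(\ell)^+)$.

Let $\mathbf d=\nabla\Psi(\mathbf x)-\ell^-$. Stationarity gives $\langle\mathbf d,\mathbf x\rangle\ge-\Delta$ and $\sum_s(B-\mathbf x(s))\mathbf d(s)^+\le\Delta$. Splitting the coordinates according to whether $\mathbf x(s)\le B/2$, we find $B\sum_s\mathbf d(s)^+\le3\Delta$. By (5), every $\mathbf y\in[0,B]^n$ satisfies
$$\Psi(\mathbf y)-\sigma\langle\ell^-,\mathbf y\rangle\le\rho\big(\Psi(\mathbf x)-\langle\ell^-,\mathbf x\rangle\big)+(\rho+3\sigma)\Delta.\tag{6}$$
The choice $\mathbf y=(\rho/\sigma)\mathbf 1_S$ gives $U(\ell)\ge\alpha f(S)+\ell(S)-O(\Delta)$, with $\alpha=I(1)(1-e^{-\rho/\sigma})/\rho$.

If $\ell\preceq_\sigma\ell'$, then $\sigma(\ell')^-\le\ell^-$ and $(\ell')^+\ge\ell^+$. Apply (6) to the run on $\ell'$, with $\mathbf y$ the stationary point found for $\ell$. This gives $U(\ell)\le\rho U(\ell')+O(\Delta)$. Both inequalities survive passing to $U^+$, and we take expectations as before. ∎

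### 4.2 Non-negative Modular Functions

We use the following guarantee of continuous greedy stopped at time $t\in[0,1]$ [2,9]. In time polynomial in $n$ and $1/\eta$, it finds $\mathbf x\in t\mathcal P$ such that every feasible $S$ satisfies
$$\mathbb E F(\mathbf x)\ge(1-e^{-t})f(S)-\eta\max_sf(\{s\}).$$

**Theorem 4.2.** *For monotone $f$, non-negative $\ell$ and $\beta\in[0,1]$, there is a $(1,1)$-order-preserving $(1-e^{\beta-1},\beta)$-approximation with error $\delta$. It runs in time polynomial in $n$ and $1/\delta$.*

*Proof.* Compute $\mathbf x$ with $t=1-\beta$ and $\eta=\delta/2$, without looking at $\ell$. Let $\mathbf y$ maximize $L$ over $\mathcal P$. The point $\mathbf x+\beta\mathbf y\in\mathcal P$ has value at least $U=F(\mathbf x)+\beta L(\mathbf y)$. Return $\mathrm{Release}(\mathbf x+\beta\mathbf y,U)$. The quantity $\mathbb E U$ meets the guarantee and is non-decreasing in $\ell$. ∎

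## 5 Inapproximability Results

We build a chain of instances that leads from one with a small optimum to one with a large optimum. Order preservation ties together the algorithm's values on consecutive instances. Each link uses the following function.

**Lemma 5.1.** *Let $0<\theta<1$, $0<q\le1/2$ and $G=(2-\theta)^\theta(1-\theta q)^{1-\theta}$. There is a continuous non-decreasing $h:\mathbb R^2_{\ge0}\to\mathbb R_{\ge0}$, with non-increasing gradient away from the origin, such that*
$$h(a,b)=(a+b)^\theta\quad\text{if }a\le q(a+b),\qquad h(a,0)=Ga^\theta .$$

*Proof.* For $u\le v$ let $H(u,v)=v^\theta+\frac\theta{2-\theta}uv^{\theta-1}$. Extend $H$ symmetrically, with $H(0,0)=0$. On $u\le v$ both first derivatives are positive, and
$$H_{uu}=0,\qquad H_{uv}\le0,\qquad H_{vv}=-\theta(1-\theta)v^{\theta-3}(v-u)\le0 .$$
At $u=v$ both first derivatives equal $\frac\theta{2-\theta}v^{\theta-1}$. So $H$ is continuously differentiable away from the origin.

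Put $s=b/(1-q)$ and $\lambda=(2-\theta)/(1-\theta q)$. Define
$$h(a,b)=\begin{cases}(a+b)^\theta,&a\le qs,\\(1-\theta q)H(\lambda a,s),&a\ge qs.\end{cases}$$
The condition $a\le qs$ is the same as $a\le q(a+b)$. Since $q\le1/2$, we have $\lambda q\le1$. So on the line $a=qs$ the second formula agrees to first order with $(1-\theta q)s^\theta+\theta as^{\theta-1}$.

On that line both formulas have value $s^\theta$, and all their first partial derivatives equal $\theta s^{\theta-1}$. Hence the gradient of $h$ is continuous away from the origin, and all second derivatives are non-positive on each piece. Finally, $h(a,0)=(1-\theta q)\lambda^\theta a^\theta=Ga^\theta$. ∎

Fix $\nu\in(0,1)$ and put $\kappa=(1-\nu)/4$. Fix $\theta$ and an integer $m\ge4$ such that $G>1$ for $q=2/m$. For large $n$, let
$$d=\lceil n^{1-3\kappa}\rceil,\qquad K=\lceil n^{1-2\kappa}\rceil,\qquad D=\Big\lfloor\frac{\kappa\ln n}{2\ln(m\rho\sigma)}\Big\rfloor .$$
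For $0\le j\le D$, let
$$n_j=K\lceil\ln n\rceil m^{D-j},\qquad c_j=K^{1-\theta}G^{j-D},\qquad d_j=d\Big(D-j+\frac1{1-\theta}\Big).$$
Then $(m\rho\sigma)^D\le n^{\kappa/2}$ and $2Kn_0/n\le d/2$. For a set $A$ of size $n_j$, define
$$f_{j,A}(S)=\min\big\{K,\ |S|,\ |S\setminus A|+d_j+c_j|S\cap A|^\theta\big\}.$$
This function is monotone submodular. To see this, apply Lemma 2.2 with $r(T)=d_j[T\ne\emptyset]+c_j|T|^\theta$, where brackets denote indicators. By concavity, the minimum there is attained at $T=\emptyset$ or $T=S\cap A$. At the end of the chain, $f_{D,A}(S)=\min\{K,|S|\}$.

For $j<D$, let $A'\subset A$ have size $n_{j+1}$, and put $B=A\setminus A'$. Apply Lemma 2.2 to
$$r(T)=d_{j+1}[T\ne\emptyset]+d\,[T\cap B\ne\emptyset]+c_jh(|T\cap A'|,|T\cap B|),$$
and truncate at $K$. Call the resulting monotone submodular function $g_{j,A,A'}$. The minimized expression is concave in each of the two counts, so its minimum is at a corner. With $a=|S\cap A'|$ and $b=|S\cap B|$,
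$$g_{j,A,A'}(S)=\min\big\{K,\ |S\setminus A|+\min\{E_0,E_1,E_2,E_3\}\big\},$$
where
$$E_0=a+b,\quad E_1=b+d_{j+1}+c_{j+1}a^\theta,\quad E_2=a+d_j+c_jb^\theta,\quad E_3=d_j+c_jh(a,b).$$
All these set functions have value $1$ on singletons.

**Lemma 5.2.**

1. *If $a+b\le d$ or $a\le q(a+b)$, then $g_{j,A,A'}(S)=f_{j,A}(S)$.*
2. *If $b\le d$ or $|S\setminus A|\ge K$, then $g_{j,A,A'}(S)=f_{j+1,A'}(S)$.*

*Proof.* (1) If $a+b\le d$, both sides equal $\min\{K,|S|\}$. Otherwise $h(a,b)=(a+b)^\theta$, and it suffices to show that $E_1$ and $E_2$ can be dropped from the minimum.

If $E_2<E_0$, then $c_jb^{\theta-1}<1$. Hence $c_j(a+b)^\theta\le c_jb^\theta+a$, and $E_3\le E_2$.

If $E_1<E_0$, then $c_ja^{\theta-1}<1$ and $b\ge a>d_{j+1}\ge d/(1-\theta)$. Hence
$$E_3\le d_{j+1}+d+c_ja^\theta+\theta b\le E_1 .$$

(2) If $|S\setminus A|\ge K$, both sides equal $K$. If $b\le d$, then $E_2\ge E_0$ and $E_3\ge d+d_{j+1}+c_jh(a,0)\ge E_1$. The remaining terms give $f_{j+1,A'}(S)$. ∎

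**Lemma 5.3.** *Fix $\mathcal P$ and a non-decreasing concave $\varphi$ with $0\le\varphi(t)\le t$. Let $\ell_{j,A}$ be modular functions with entries in $[-n,1]$ such that $\ell_{j+1,A'}\preceq_\sigma\ell_{j,A}$ whenever $A'\subset A$. Consider a $(\rho,\sigma)$-order-preserving algorithm with error $1$ and at most $2^{n^\nu}$ queries. Let $v_j=\mathbb E\,V(\varphi\circ f_{j,A},\ell_{j,A})$, with $A$ uniform of size $n_j$. Then, for large $n$,*
$$v_D\le\rho^D(v_0+2D).$$

*Proof.* Draw a set from the algorithm's output by independent rounding, and count it as one more query. Its expected objective value is $V$. Choose $A'\subset A$ uniformly, and write $g=g_{j,A,A'}$.

First fix $A$ and the random choices of the algorithm, and run it on $(\varphi\circ f_{j,A},\ell_{j,A})$. Its queries do not depend on $A'$. For each query, $a+b$ is fixed and $\mathbb Ea=q(a+b)/2$. By Lemma 2.3, the condition in Lemma 5.2(1) fails with probability at most $e^{-qd/6}$. So, except with probability $e^{-\Omega(d)}$, the run on $(\varphi\circ g,\ell_{j,A})$ is identical.

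Next fix $A'$ instead, and run the algorithm on $(\varphi\circ f_{j+1,A'},\ell_{j+1,A'})$. Now $B$ is a uniform subset of $\mathcal S\setminus A'$ of density at most $n_0/n$. For a query $S$, fix $S^\circ\subseteq S\setminus A'$ of size $\min\{2K,|S\setminus A'|\}$. Then $\mathbb E|S^\circ\cap B|\le d/2$.

Except with probability $e^{-d/6}$, we have $|S^\circ\cap B|\le d$. This implies that $b\le d$ or $|S\setminus A|\ge2K-d\ge K$. By Lemma 5.2(2), the run on $(\varphi\circ g,\ell_{j+1,A'})$ is identical except with probability $e^{-\Omega(d)}$.

All objective values are at most $2n^2$ in absolute value, and $\tau\le1$. Order preservation on the single function $\varphi\circ g$ now gives
$$v_{j+1}-o(1)\le\mathbb E\,V(\varphi\circ g,\ell_{j+1,A'})\le\rho\,\mathbb E\,V(\varphi\circ g,\ell_{j,A})+1\le\rho v_j+1+o(1).$$
Thus $v_{j+1}\le\rho v_j+2$, and the claim follows by induction. ∎

**Theorem 5.1.** *Fix $\rho,\sigma\ge1$ and $\nu\in(0,1)$. In each case below there is $\gamma>0$ such that, for large $n$, no algorithm with error $1$ and at most $2^{n^\nu}$ queries is a $(\rho,\sigma)$-order-preserving $(\alpha,\beta)$-approximation with $\alpha\ge n^{-\gamma}$ and $\beta\le n^\gamma$:*

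1. *$\rho<R(\sigma)$, without a constraint;*
2. *$\rho<\rho_0$, under a cardinality constraint.*

*This holds even for monotone $f$ and non-positive $\ell$.*

*Proof.* Use Lemma 5.3 with $\varphi(t)=t$ and
$$\ell_{j,A}(s)=\begin{cases}-p\,\sigma^{j-D},&s\in A,\\-\sigma^j,&s\notin A,\end{cases}$$
where $p\in[0,1]$ is chosen below. These functions satisfy the required order relation. At level $0$, every set $S$ satisfies
$$f_{0,A}(S)+\ell_{0,A}(S)\le d_0+c_0|S\cap A|^\theta-p\sigma^{-D}|S\cap A|.\tag{7}$$
Also, $\rho^D(d_0+2D)=K\cdot O(n^{-\kappa/2}\ln n)$. At level $D$, comparison with any $K$ elements of $A$ gives
$$v_D\ge(n^{-\gamma}-n^\gamma p)K-1.\tag{8}$$

(1) Choose $\theta$ with $\rho^{1-\theta}\sigma^\theta<(2-\theta)^\theta$. Then choose $m$ so large that $\chi=\rho^{1-\theta}\sigma^\theta/G<1$. Take $p=n^{-3\gamma}$.

For $c,p'>0$ we have $\max_{a\ge0}(ca^\theta-p'a)\le(c/p'^{\,\theta})^{1/(1-\theta)}$. So (7) and Lemma 5.3 give
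$$\frac{v_D}K\le O(n^{-\kappa/2}\ln n)+\big(\chi^Dn^{3\gamma\theta}\big)^{1/(1-\theta)}.$$
Here $\chi^D=n^{-\Omega(1)}$, with an exponent independent of $\gamma$. For small $\gamma$ this contradicts (8), which gives $v_D/K\ge n^{-\gamma}/2$.

(2) Choose $\theta$ and $m$ with $G>\rho$. Take $p=0$ and $\mathcal P=\{\mathbf x\in[0,1]^n:\|\mathbf x\|_1\le K\}$. By (7) and Jensen's inequality, $v_0\le d_0+KG^{-D}$. Hence
$$\frac{v_D}K\le O(n^{-\kappa/2}\ln n)+(\rho/G)^D,$$
which again contradicts (8) for small $\gamma$. ∎

The comparison set in (8) is optimal for its instance. So the theorem also applies to guarantees stated only against a maximizer of $f+\ell$, as in [17].

**Theorem 5.2.** *Fix $\beta\in[0,1]$, $\alpha>1-e^{\beta-1}$ and $\nu\in(0,1)$. For large $n$, no algorithm with error $1$ and at most $2^{n^\nu}$ queries is a $(1,1)$-order-preserving $(\alpha,\beta)$-approximation for monotone $f$, non-negative $\ell$ and a cardinality constraint.*

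*Proof.* Take $\theta=1/2$ and $m=4$, so that $G=\sqrt{9/8}>1$. For a large constant $\Lambda$, put
$$k=\lfloor K/\Lambda\rfloor,\qquad\varphi(t)=k(1-e^{-t/k}),\qquad M=e^{\beta-1},\qquad\ell_{j,A}=M\mathbf 1_A,$$
and impose the constraint $\|\mathbf x\|_1\le k$.

At level $0$, consider a feasible point with mass $tk$ outside $A$. By Jensen's inequality, its value is at most
$$\varphi(tk+d_0+c_0k^\theta)+M(1-t)k\le k\big(1-e^{-t}+M(1-t)\big)+o(k).$$
The main term is largest at $t=1-\beta$. Lemma 5.3 therefore gives
$$v_D\le k(1-M+\beta M)+o(k).\tag{9}$$

We append one link in the manner of Nemhauser and Wolsey [15]. Let $O$ be a uniform $k$-subset of the level-$D$ set $A$, and let $d'=\lfloor ke^{-K/k}\rfloor=\Theta(k)$. Define
$$\psi(a)=e^{-\min\{a,d'\}/k}\Big(1-\frac{(a-d')^+}k\Big),\qquad f_O(S)=\min\big\{\varphi(K),\ k-k\,\psi(|S\cap O|)\,e^{-|S\setminus O|/k}\big\}.$$
On $[0,k]$ the function $\psi$ is non-negative, non-increasing and convex. Hence $f_O$ is monotone submodular. Its singleton values are at most $1$, and $f_O(O)=\varphi(K)\ge k(1-e^{-\Lambda})$.

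Since $\psi(a)\le e^{-a/k}$, with equality for $a\le d'$, we have $f_O(S)=\varphi(f_{D,A}(S))$ whenever $|S|\ge K$ or $|S\cap O|\le d'$. For fixed $A$ and a fixed query with $|S|<K$,
$$\mathbb E|S\cap O|\le k/\ln n\le d'/2 .$$
By Lemma 2.3, the runs on $(f_O,M\mathbf 1_A)$ and $(\varphi\circ f_{D,A},M\mathbf 1_A)$ agree except with probability $e^{-\Omega(k)}$. Order preservation and the approximation guarantee now give
$$v_D+o(1)\ge\mathbb E\,V(f_O,M\mathbf 1_A)\ge\mathbb E\,V(f_O,M\mathbf 1_O)-1\ge\alpha k(1-e^{-\Lambda})+\beta Mk-2 .$$
Together with (9), this forces $\alpha(1-e^{-\Lambda})\le1-e^{\beta-1}+o(1)$, which is false for large $\Lambda$ and $n$. ∎

Theorems 3.1, 4.1 and 5.1 prove Theorems 1.1 and 1.2. Theorems 4.2 and 5.2 prove Theorem 1.3.

## 6 Conclusion

In the value oracle model, an efficient algorithm for modular plus submodular maximization cannot both keep constant coefficients and respect the order of the modular term. Over solvable down-closed polytopes, the unavoidable drop is $\max\{R(\sigma),\rho_0\}$, which equals $e$ for $\sigma=1$. For unconstrained monotone $f$ it is $R(\sigma)$, and it disappears once costs are cut by a fixed factor above $2$.

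Several questions remain. We have not settled the behavior on the threshold itself, for example at $(\rho,\sigma)=(e,1)$ and $(1,2)$. The constants $\alpha$ and $\beta$ in Theorem 3.1 are small, and neither they nor the exponent $\gamma$ have been optimized. We also do not know whether $\rho=1$ is attainable for unconstrained non-monotone $f$ when $\sigma>2$.
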